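# Explicit VC-Theorems: From Polynomial Size to Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chattopadhyay, Klivans and Kothari asked whether $\epsilon$-approximations for halfspaces on an arbitrary point set in dimension $d$ can be built in deterministic polynomial time. We prove that such constructions improve themselves. For conjunctions on domains of bounded Hamming weight, a construction of size $d^C$, for any fixed $C$, yields one of size $d^{1+\delta}$ for every $\delta>0$, provided nondeterminism and advice are allowed. Both are *equivalent* to the existence of short certificates for semirandom $k$-XOR with $n^{1+\delta}$ constraints, for all $k$ and $\delta$.

A positive answer to their question, with any polynomial size bound, would give polynomial-size refutations of random $k$-SAT with $n^{1+\delta}$ clauses and of random 3-SAT with $n\cdot2^{O(\sqrt{\log n})}$ clauses. The known refutations of 3-SAT need $n^{1.4}$ clauses. If random 3-SAT is subexponentially hard to refute at even one polynomial density, then no deterministic polynomial-time algorithm can halve a set of $2^{d^{\Omega(1)}}$ points with error $1/d$.

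## 1 Introduction

The VC-Theorem says that a small random sample preserves the bias of every function in a simple class. Let $X$ be finite and let $\mathcal C$ be a class of $\{0,1\}$-valued functions on $X$. A nonempty set $S\subseteq X$ is an *$\epsilon$-approximation* if $|\mathbb E_S[c]-\mathbb E_X[c]|\le\epsilon$ for all $c\in\mathcal C$. A set is an *$\epsilon$-net* if it meets the support of every $c$ with $\mathbb E_X[c]\ge\epsilon$.

**Theorem 1.1** ([VC71, LLS01]). *If $\mathcal C$ has VC-dimension $d$, then a random sample of $O(d/\epsilon^2)$ points of $X$ is an $\epsilon$-approximation with constant probability.*

The deterministic construction of Chazelle and Matoušek [CM96] takes time exponential in $d$. Chattopadhyay, Klivans and Kothari [CKK12] obtained size and time $2^{\tilde O(\sqrt d)}$ for conjunctions, up to factors depending on $\epsilon$ and $|X|$. They also showed that a polynomial-time construction for general circuits would imply $\mathsf P=\mathsf{BPP}$. Their main open problem is the following, where we allow any polynomial size.

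**Problem 1** ([CKK12]). *Given a finite $X\subseteq\mathbb R^d$, construct an $\epsilon$-approximation for halfspaces of size $\mathsf{poly}(d/\epsilon)$ in deterministic time $\mathsf{poly}(d,|X|,1/\epsilon)$.*

Work on range avoidance has since given evidence that some sampling arguments cannot be derandomized [ILW23, CL24, RWZ26]. Closest to us, Li, Ren and Zhong [LRZ26] show that constructing hard functions on arbitrary domains leads to nondeterministic refutations of random constraint systems. A conditional negative answer to Problem 1 can be derived from their results.

However, the systems refuted in this way are at least as large as the domains on which the construction works. To exclude size $d^C$ for every $C$, one must assume hardness at *every* polynomial density. For constraints of any fixed arity, that assumption is false. This leaves room for an explicit VC-Theorem of size $d^{100}$ with no consequence for 3-SAT, or for sparse formulas of any kind. We show that there is no such room.

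### 1.1 Our Contributions

A *certified construction* is a nondeterministic circuit that has an accepting computation on every input, and outputs a correct answer whenever it accepts. Deterministic and Las Vegas algorithms give examples. A *refuter* is a nondeterministic circuit that certifies unsatisfiability. A *$\beta$-refuter* certifies that at most a $(1+\beta)/2$ fraction of a system of XOR constraints can be satisfied. In a *semirandom* instance, the variables in each constraint are arbitrary and the signs are random. A refuter for semirandom instances therefore also works for random ones.

Call $X\subseteq\{0,1\}^d$ *$k$-sparse* if each of its points has at most $k$ ones. The trivial bound on the size of an approximation is then $O(d^k)$. Our main theorem is unconditional.

**Theorem 1.2** (Collapse of the Exponent). *The following are equivalent. Hidden constants and polynomials may depend on the fixed parameters $k,\epsilon,\beta,\delta$.*

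- *(a) There is a $C$ such that, for all $k$ and $\epsilon>0$, $\epsilon$-approximations of size $O(d^C)$ for conjunctions on $k$-sparse domains have polynomial-size certified constructions.*
- *(b) Statement (a) holds with $C=1+\delta$ for every $\delta>0$.*
- *(c) There is a $C$ such that, for all $k$ and $\beta>0$, semirandom $k$-XOR with $n^C$ constraints has polynomial-size $\beta$-refuters.*
- *(d) Statement (c) holds with $C=1+\delta$ for every $\delta>0$.*

Thus the best exponent that works for all $k$ and $\epsilon$ is either $1$, as in Theorem 1.1, or infinite.

### 1.2 Our Contributions: Hardness Results

For halfspaces the method reaches still lower densities.

**Theorem 1.3.** *Suppose Problem 1 has a solution, even just for $X\subseteq\{0,1\}^d$. Then there are polynomial-size*

1. *refuters for semirandom $k$-SAT with $n^{1+\delta}$ clauses, for all $k$ and $\delta>0$;*
2. *refuters for semirandom 3-SAT with $n\cdot2^{O(\sqrt{\log n})}$ clauses;*
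3. *$(1-n^{-\gamma})$-refuters for semirandom 3-XOR with $O_\gamma(n)$ constraints, for every $0<\gamma<1/2$.*

The known polynomial-size refutations need about $n^{1.4}$ clauses for 3-SAT [FKO06] and about $n^{(k-1)/2}$ for large $k$ [GKM22]. Item 3 certifies $n^{1-\gamma}$ violated equations at constant density, the regime studied by Alekhnovich [Ale03].

Nets already suffice for 3-SAT.

**Theorem 1.4.** *Semirandom 3-SAT with $n^{1+\delta}$ clauses has polynomial-size refuters for every $\delta>0$ if, for some $C$, either of the following holds.*

1. *For every fixed $\epsilon>0$, $\epsilon$-nets of size $O(d^C)$ for conjunctions on $X\subseteq\{0,1\}^d$ can be built in deterministic polynomial time.*
2. *For every $k$, semirandom $k$-SAT with $n^C$ clauses has polynomial-size refuters.*

*If the nets in item 1 take time $2^{O(d^\gamma)}\mathsf{poly}(|X|)$ instead, the refuters have size $2^{O(n^\gamma)}$.*

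A stronger hypothesis, still at a single density, gives a much larger separation.

**Theorem 1.5.** *Suppose there are $\delta,\gamma>0$ such that, for all large $n$, semirandom 3-SAT with $n^{1+\delta}$ clauses has no refuter of size $2^{n^\gamma}$. Then for some $c>0$, no deterministic polynomial-time algorithm can, given $X\subseteq\{0,1\}^d$ with $|X|\ge2^{d^c}$, find a $(1/d)$-approximation for halfspaces of size at most $|X|/2$.*

A random sample of $O(d^3)$ points achieves this error. For small $\delta$, the hypothesis holds against sum-of-squares proofs [Sch08], and spectral refutations have size $2^{\tilde O(n^{1-2\delta})}$ [RRS17]. The recent subexponential refutations of arbitrary 3-CNFs [US26] have size $2^{n^{1-o(1)}}$ and are consistent with it.

**Remark 1.1.** Some hypothesis is needed, since $\mathsf P=\mathsf{NP}$ solves Problem 1 on subsets of the cube. The circuits we obtain are nonuniform. We do not reach constant density for 3-SAT, and we do not exclude an algorithm for one fixed value of $\epsilon$.

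### 1.3 Our Approach

As in [CKK12], we pass between approximations and hard functions. Suppose we can construct hard functions for parities on hypergraphs with $n^C$ edges. We want them on hypergraphs with $n^{1+\delta}$ edges.

We compose many small hypergraphs along a tree and construct a hard function for the composite. Walking down the tree, we propose a function for each small hypergraph in turn. If every proposal correlates with a parity, these parities combine into one that correlates with the function at the root, which is impossible. This follows Korten's use [Kor21] of the tree of Goldreich, Goldwasser and Micali [GGM86]. The difference is that we carry a correlation down the tree, so errors are tolerated at every node.

The walk appears to need an $\mathsf{NP}$ oracle to recognize the successful proposal. We replace the oracle by advice, using an argument in the style of Krajíček, Pudlák and Takeuti [KPT91].

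Finally, hard functions for all small sub-hypergraphs of an instance define a linear programming relaxation. We show that this relaxation obeys a VC-Theorem of its own. It therefore certifies both random samples and random formulas.

## 2 Preliminaries

Throughout, $k\ge2$. Thresholds are rational, and size bounds are also polynomial in their bit lengths. Numbers of constraints are rounded up, and asymptotic statements hold for all large $n$.

### 2.1 Hypergraphs and Refuters

A *$(k,n,m)$-hypergraph* is a list $A$ of edges $A_1,\dots,A_m\in[n]^k$, with repetitions allowed. An *assignment* is a tuple $x=(x^1,\dots,x^k)$ of vectors in $\{\pm1\}^n$. Its *pattern* on edge $j$ is $(x^l_{A_j(l)})_{l\le k}$. Its vector of parities $\chi_A(x)\in\{\pm1\}^m$ is given by
$$\chi_A(x)_j=\prod_{l=1}^k x^l_{A_j(l)}.$$
Negating $x^1$ negates $\chi_A(x)$.

**Definition 2.1** (Refuters). *A $\beta$-refuter for semirandom $k$-XOR with $M$ constraints is a nondeterministic circuit whose input is a $(k,n,M)$-hypergraph $A$ and a vector $b\in\{\pm1\}^M$. It accepts only if $\langle b,\chi_A(x)\rangle\le\beta M$ for all $x$. For every $A$, it accepts at least half of all $b$.*

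*A refuter for semirandom $k$-SAT accepts only unsatisfiable formulas. For every choice of the variables in the clauses, it accepts at least half of the choices of literal signs.*

Taking $x^1=\dots=x^k$ recovers ordinary $k$-XOR. Conversely, our instances are ordinary instances on $kn$ variables.

### 2.2 Hard Functions

We let a hard function carry its own distribution on the domain.

**Definition 2.2** (Hard Function). *A vector $\mu\in\mathbb Z^m$ is $\beta$-hard for $A$ if $\langle\mu,\chi_A(x)\rangle<\beta\|\mu\|_1$ for every assignment $x$. A $(k,n,m,\beta)$-constructor is a certified construction that outputs a $\beta$-hard vector for any given $(k,n,m)$-hypergraph.*

The inequality is strict, so hard vectors are nonzero. A constructor also serves for larger $\beta$, and for larger $m$ by ignoring edges.

For worst-case hardness, let $F:\{\pm1\}^k\to\{\pm1\}$. We say that $y\in\{\pm1\}^m$ *avoids $F$ on $A$* if every assignment has an edge $j$ on whose pattern $F$ differs from $y_j$.

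### 2.3 Hard Functions from Approximations and Nets

Let $H$ be a $(K,n,N)$-hypergraph. Suppose two edges $u\ne u'$ coincide. Then $\mathbf 1_{\{u\}}-\mathbf 1_{\{u'\}}$ is $\beta$-hard for every $\beta>0$, and any $y$ with $y_u\ne y_{u'}$ avoids every $F$. All our constructions dispose of this case first.

Otherwise, identify each edge $u$ with the indicator vector of $\{(l,H_u(l)):l\in[K]\}$. This gives a $K$-sparse set $X_H\subseteq\{0,1\}^{Kn}$ of $N$ points.

**Proposition 2.3.** *Let $S\subseteq X_H$ have $0<|S|\le N/2$, and put $\lambda=N\mathbf 1_S-|S|\mathbf 1$.*

1. *If $S$ is an $\epsilon$-approximation for conjunctions, then $\lambda$ is $\beta$-hard for every $\beta>2^K\epsilon$.*
2. *If $S$ is an $\epsilon$-approximation for halfspaces, then $\lambda$ is $\beta$-hard for every $\beta>2K\epsilon$.*
3. *If $S$ is a $2^{-K-1}$-net for conjunctions, then $\operatorname{sign}(\lambda)$ avoids every $F$ on $H$.*

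*Proof.* We have $\langle\lambda,\mathbf 1\rangle=0$ and $\|\lambda\|_1=2|S|(N-|S|)\ge N|S|$. So $|\langle\lambda,c\rangle|\le\epsilon\|\lambda\|_1$ whenever $S$ preserves the mean of $c$ to within $\epsilon$.

Fix $x$. An edge has pattern $s$ exactly when its indicator vector vanishes on $\{(l,a):x^l_a\ne s_l\}$. This condition is a conjunction. The vector $\chi_H(x)$ is a signed sum of these $2^K$ conjunctions, which gives item 1.

The number $h$ of entries $-1$ in the pattern is a linear function of the indicator vector. Item 2 follows from
$$(-1)^h=1+2\sum_{j=1}^K(-1)^j\,\mathbf 1[h\ge j].$$

For item 3, some pattern occurs on at least $N/2^{K+1}$ edges outside $S$. The net contains an edge with the same pattern. On this edge and any of the former, $F$ takes the same value while $\operatorname{sign}(\lambda)$ does not. □

## 3 Constructing Hard Functions on Small Domains

In this section we turn a constructor for large hypergraphs into one for small hypergraphs.

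A *ladder* of height $t$ consists of positive integers $W_0,\dots,W_t$ and $D_i,n_i,m_i$ for $1\le i\le t$, such that
$$n_i\le m_i,\qquad W_{i-1}=D_in_i,\qquad W_i=D_im_i.$$
The main example is the *uniform ladder* with ratio $\Delta$, in which $n_i=n$, $m_i=\Delta n$ and $W_i=\Delta^in$.

**Theorem 3.1** (Average-Case Amplification). *Fix a ladder, let $K=k^t$, and let $0<\beta<1$ and $\rho\le\beta^K$. Suppose there is a $(K,W_0,W_t,\rho)$-constructor of size $s$. Then for some $i$ there is a $(k,n_i,m_i,\beta)$-constructor of size $\mathsf{poly}(s,K,W_t)$.*

When $\beta$ is close to $1$, worst-case hardness is enough. For odd $q$, consider the predicate that takes the majority of $q$ parities on disjoint groups of $k$ inputs. Let $F_{q,k,t}$ be its $t$-fold composition, a function of $(qk)^t$ bits.

**Theorem 3.2** (Worst-Case Amplification). *Fix a ladder, an odd $q$, and an integer $R$ with $R^{q/2}>2^qm_i$ for all $i$. Let $K=(qk)^t$. Suppose a certified construction of size $s$ outputs a vector avoiding $F_{q,k,t}$ on any given $(K,W_0,W_t)$-hypergraph. Then for some $i$ there is a $(k,n_i,m_i,1-2/R)$-constructor of size $\mathsf{poly}(s,K,W_t,R)$.*

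Both proofs use the same game and the same composition.

### 3.1 A Game and Its Collapse

The game is played on hypergraphs $A^1,\dots,A^Q$ of prescribed dimensions. A *student* is a circuit that behaves as follows.

- It reads all the hypergraphs and a witness $w$, and accepts or rejects $w$. For every list of hypergraphs, some witness is accepted.
- In round $r=1,\dots,Q$, it proposes an integer vector $\mu_r$ for $A^r$ and receives an assignment $x_r$. The proposal may depend on all the hypergraphs, on $w$, and on $x_1,\dots,x_{r-1}$.

Say that $x_r$ *answers* $\mu_r$ if $\langle\mu_r,\chi_{A^r}(x_r)\rangle\ge\beta\|\mu_r\|_1$. A *play of length $j$* consists of all $Q$ hypergraphs, an accepted witness, and answers in the first $j$ rounds. The student *wins* if there is no play of length $Q$.

**Lemma 3.3.** *If a student of size $s$ wins, then for some $j$ there is a constructor of size $\mathsf{poly}(s)$, with threshold $\beta$, for hypergraphs of the dimensions of $A^j$.*

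*Proof.* Call $j\in\{0,\dots,Q\}$ *blocked* if there are hypergraphs $B^{j+1},\dots,B^Q$ such that no play of length $j$ has these as its last $Q-j$ hypergraphs. Then $Q$ is blocked and $0$ is not. Let $j$ be the least blocked index, and hardwire the corresponding $B^{j+1},\dots,B^Q$.

On input $A$, the constructor guesses a play of length $j-1$ whose list of hypergraphs ends with $A,B^{j+1},\dots,B^Q$. It checks the play and outputs $\mu_j$.

Such a play exists for every $A$, because $j-1$ is not blocked. No such play extends to length $j$, by the choice of the hardwired hypergraphs. Hence $\mu_j$ has no answer, which means that it is $\beta$-hard for $A$. □

### 3.2 The Composite Hypergraph

Take the complete $qk$-ary tree of height $t$, with the leaves at height $0$. The children of each internal node form $q$ groups of $k$. A node at height $i$ owns a copy of $[W_i]$.

Let $v$ have height $i\ge1$. Cut its copy into $D_i$ blocks of length $m_i$, and cut each child's copy into $D_i$ blocks of length $n_i$. Write $(a,j)$ for position $j$ of block $a$. For each block $a$ and group $g$, take a $(k,n_i,m_i)$-hypergraph $A^{v,a,g}$. Index $(a,j)$ of $v$ then *points to* index $(a,A^{v,a,g}_j(l))$ of the $l$-th child in group $g$.

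Following pointers from an index $u$ of the root gives an index $u_v$ at every node $v$. The *composite* is the $((qk)^t,W_0,W_t)$-hypergraph $H$ with
$$H_u=(u_v)_{v\text{ a leaf}}.$$

Our games have one round for each hypergraph $A^{v,a,g}$. Nodes are handled one at a time, parents before children. Within a block, the groups are handled in order. There are at most $(qk)^tW_t$ rounds.

### 3.3 Proofs of the Amplification Theorems

*Proof of Theorem 3.1.* Take $q=1$ and drop the index $g$. The student uses its witness to run the given constructor on $H$. It obtains a $\rho$-hard vector $\lambda$.

The student maintains a set $V$ of nodes, a sign vector $y_v$ on the indices of each $v\in V$, and the potential
$$\Phi=\sum_u\lambda_u\prod_{v\in V}y_v(u_v).$$
Initially $V$ contains only the root, whose vector is $\operatorname{sign}(\lambda)$ with zeros replaced by $1$. Thus $\Phi=\|\lambda\|_1$.

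To handle an internal node $v\in V$, define a vector $\nu$ on its indices by
$$\nu(z)=\sum_{u:\,u_v=z}\lambda_u\prod_{v'\in V\setminus\{v\}}y_{v'}(u_{v'}).$$
Then $\Phi=\langle\nu,y_v\rangle\le\|\nu\|_1$. For each block $a$, the student proposes the restriction $\nu_a$ and receives an assignment $x_a$. It then replaces $v$ in $V$ by its children. The $l$-th child gets the concatenation of the vectors $x_a^l$ over all $a$.

If all these proposals were answered, the new potential is
$$\sum_a\langle\nu_a,\chi_{A^{v,a}}(x_a)\rangle\ \ge\ \beta\|\nu\|_1\ \ge\ \beta\Phi.$$

The tree has fewer than $K$ internal nodes. A play of full length would therefore end with an assignment $y$ to the leaves such that
$$\langle\lambda,\chi_H(y)\rangle\ge\beta^K\|\lambda\|_1\ge\rho\|\lambda\|_1.$$
This contradicts the hardness of $\lambda$, so the student wins. Every proposal has $\ell_1$-norm at most $\|\lambda\|_1$, so the student has size $\mathsf{poly}(s,K,W_t)$. Apply Lemma 3.3. □

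The second proof removes all errors at each node by boosting (cf. [Fre95]).

*Proof of Theorem 3.2.* Set $\beta=1-2/R$. The student obtains a vector avoiding $F_{q,k,t}$ on $H$ and makes it the *target* of the root.

Suppose $v$ has height $i$ and target $y_v$, and fix a block $a$. In round $(v,a,g)$, let $e_j$ be the number of earlier groups whose assignment gave edge $j$ a parity different from $y_v(a,j)$. The student proposes the vector with entries
$$\mu(j)=R^{e_j}\,y_v(a,j).$$
The $l$-th part of the assignment it receives becomes block $a$ of the target of the $l$-th child in group $g$.

An answer errs on edges of total weight at most $\|\mu\|_1/R$. Hence each answered round at most doubles $\sum_jR^{e_j}$. After $q$ answered rounds,
$$R^{e_j}\le2^qm_i<R^{q/2}\qquad\text{for every }j.$$
So fewer than half of the groups err on edge $j$, and the majority of the $q$ parities equals $y_v(a,j)$.

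In a play of full length this holds at every internal node. The targets of the leaves would then form an assignment on which $F_{q,k,t}$ reproduces the target of the root. This is impossible, so the student wins and Lemma 3.3 applies. □

## 4 $\epsilon$-Approximations and Refutations from Hard Functions

A constructor outputs a hard function of its own choosing. We now use it to certify that a *random* function is hard, with almost no loss in $\beta$.

Put $\tau(L)=\ln(eL)/\sqrt L$. This function decreases to $0$ on $[4,\infty)$, and $\tau(1024)<1/4$.

**Theorem 4.1** (A Certified VC-Theorem). *Suppose there is a $(k,n,m,\beta)$-constructor of size $s$, with $0<\beta<1$, and let $M\ge m$. Every $(k,n,M)$-hypergraph $A$ has a seminorm $\|\cdot\|_A\le\|\cdot\|_1$ on $\mathbb R^M$ such that the following hold.*

1. *A single nondeterministic circuit, of size polynomial in $s$ and its input length, accepts $(A,\lambda,U)$ whenever $\|\lambda\|_A\le U$. It accepts only if $|\langle\lambda,\chi_A(x)\rangle|\le U$ for all $x$.*
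2. *Let $J\subseteq[M]$ have size $Lm$ with $L\ge4$. Let $b$ have independent uniform signs on $J$ and be zero elsewhere. Then*
$$\mathbb E\|b\|_A\le\big(\beta+2\tau(L)(1-\beta)\big)|J|.$$
*Moreover, $\|b\|_A$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2|J|)}$.*

We need a lemma of Alon, Hanneke, Holzman and Moran, whose proof is recalled in Appendix A. A family $\mathcal H\subseteq\{+1,-1,*\}^J$ *shatters* $T\subseteq J$ if every vector in $\{\pm1\}^T$ is the restriction of a member of $\mathcal H$.

**Lemma 4.2** ([AHHM21]). *Suppose $|J|=Lm$ with $L\ge4$, and a nonempty family $\mathcal H$ shatters no set of size $m$. Then, for uniform $b\in\{\pm1\}^J$,*
$$\mathbb E\max_{h\in\mathcal H}|\{j:h_j=b_j\}|\le\big(\tfrac12+\tau(L)\big)|J|.$$

*Proof of Theorem 4.1.* Run the constructor on each set of $m$ edges of $A$, with each accepted witness, and extend the outputs by zeros. Let $P$ be the set of $p\in[-1,1]^M$ such that
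$$|\langle\mu,p\rangle|\le\beta\|\mu\|_1\quad\text{for every such output }\mu.\tag{1}$$
This is a symmetric polytope containing every $\chi_A(x)$. Define $\|\lambda\|_A=\max_{p\in P}\langle\lambda,p\rangle$.

For item 1, the circuit guesses at most $M$ sets of edges with accepted witnesses. It maximizes $\langle\lambda,p\rangle$ over $[-1,1]^M$ subject to the resulting constraints (1), and accepts if the optimum is at most $U$. Every $\pm\chi_A(x)$ is feasible, so the circuit is sound. By linear programming duality and Carathéodory's theorem for cones, some guess has optimum exactly $\|\lambda\|_A$.

For item 2, fix $\theta\in[-1,1]$. Each $p\in P$ defines a partial function on $J$, equal to $+1$ where $p_j>\theta+\beta$, to $-1$ where $p_j<\theta-\beta$, and to $*$ elsewhere. Let $\mathcal H_\theta$ be the family of these functions.

We claim that $\mathcal H_\theta$ shatters no set $T$ of size $m$. Otherwise, take an output $\mu$ for $T$, and choose $\sigma\in\{\pm1\}^T$ with $\sigma_j\mu_j=|\mu_j|$. Let $p,p'\in P$ realize $\sigma$ and $-\sigma$. Then $\sigma_j(p_j-p'_j)>2\beta$ throughout $T$. Since $\mu\ne0$, we get $\langle\mu,p-p'\rangle>2\beta\|\mu\|_1$, contradicting (1).

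Let $a_\theta(b)$ be the largest number of agreements between $b$ and a member of $\mathcal H_\theta$. Fix $p\in P$ and $j\in J$. The set of $\theta\in[-1,1]$ for which the partial function of $p$ equals $b_j$ at $j$ has measure at least $1-\beta+b_jp_j$. Summing over $j$ and maximizing over $p$ gives
$$(1-\beta)|J|+\|b\|_A\le\int_{-1}^1a_\theta(b)\,d\theta.$$

If $|\theta|\ge1-\beta$, then one of the two signs never occurs in $\mathcal H_\theta$, so $\mathbb Ea_\theta\le|J|/2$. For the other $\theta$ we use Lemma 4.2. The expected integral is therefore at most
$$\beta|J|+2(1-\beta)\big(\tfrac12+\tau(L)\big)|J|=\big(1+2\tau(L)(1-\beta)\big)|J|.$$
This proves the bound on the mean. Changing one sign changes $\|b\|_A$ by at most $2$, so the tail bound is McDiarmid's inequality. □

**Comparison with Li–Ren–Zhong.** The idea of using shattering to pass from constructions to refutations is due to [LRZ26]. Theorem 4.1 is a convex version of that step. It covers $\beta$ near $0$ and near $1$, and its seminorm will also certify samples. This step does not reduce the number of constraints. That reduction comes from Section 3, and it is what separates our results from theirs.

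### 4.1 Refutations

For $c>1$, let $\mathsf H(c)$ be the statement that polynomial-size $(k,n,n^c,\beta)$-constructors exist for all fixed $k$ and $\beta>0$.

**Corollary 4.3.** *Assume $\mathsf H(1+\delta/2)$, and let $M=n^{1+\delta}$. For all $k$ and $\beta>0$, there are polynomial-size $\beta$-refuters for semirandom $k$-XOR, and polynomial-size refuters for semirandom $k$-SAT, with $M$ constraints. They succeed with probability $1-2^{-\Omega(M)}$.*

*Proof.* For XOR, apply Theorem 4.1 with threshold $\beta/2$ and $J=[M]$. Here $L\to\infty$, so $\|b\|_A\le\beta M$ with probability $1-2^{-\Omega(M)}$.

For SAT, write the literals of clause $j$ as $\sigma_{j,l}\,x_{A_j(l)}$, where $x\in\{\pm1\}^n$ and $+1$ means true. A satisfying assignment has $\prod_l(1-\sigma_{j,l}x_{A_j(l)})=0$ for every $j$. Expanding and summing over $j$ gives
$$M\le\sum_{\emptyset\ne I\subseteq[k]}|Z_I(x)|,\qquad Z_I(x)=\sum_j\prod_{l\in I}\sigma_{j,l}\,x_{A_j(l)}.\tag{2}$$

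The vector $b^I$ with entries $\prod_{l\in I}\sigma_{j,l}$ is uniform. Also $Z_I(x)=\langle b^I,\chi_A(x')\rangle$, where $x'$ equals $x$ in the parts indexed by $I$ and is all ones in the others. The XOR refuter with $\beta=2^{-k}$ thus certifies $|Z_I|\le2^{-k}M$ for all $I$, with the stated probability. These bounds contradict (2). □

For 3-SAT, Feige's XOR principle [Fei02] lets us work with $\beta$ very close to $1$.

**Corollary 4.4.** *Let $R>2$ be an integer. A $(3,n,R^2n,1-2/R)$-constructor of size $s$ yields a refuter of size $\mathsf{poly}(s,n,R)$ for semirandom 3-SAT with $M=1024R^2n$ clauses. It succeeds with probability $1-2^{-\Omega(n)}$.*

*Proof.* Put $z=\sqrt{nM}$, so that $M/R=32z$. Theorem 4.1 with $L=1024$ gives $\mathbb E\|b^{[3]}\|_A\le M-M/R$. Except with probability $e^{-n/2}$, we can therefore certify
$$|Z_{[3]}|\le M-31z.$$

Each of the six other sums in (2) is a value of a bilinear form $\sum_jb^I_j\,y_{A_j(l)}\,y'_{A_j(l')}$ with $y,y'\in\{\pm1\}^n$. (When $|I|=1$, take $y'$ to be all ones.) By Hoeffding's inequality and a union bound, the maximum of this form is at most $2z$, except with probability $4^ne^{-2n}$.

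Semidefinite programming and Grothendieck's inequality give, in deterministic polynomial time, an upper bound on this maximum that is at most twice its value [AN06]. The certified bound on the right side of (2) is thus at most $M-31z+24z<M$. □

### 4.2 Approximations

**Corollary 4.5.** *Assume $\mathsf H(1+\delta/2)$. For all $k$ and $\epsilon>0$, $\epsilon$-approximations of size $O(d^{1+\delta})$ for conjunctions on $k$-sparse domains have polynomial-size certified constructions.*

*Proof.* Put $n=d+1$, $r=n^{1+\delta}$ and $M=|X|$. If $M\le2r$, output $X$. Otherwise form a $(k,n,M)$-hypergraph $A$ whose edge $A_u$ lists the support of the point $u$, padded with the symbol $d+1$.

Consider a conjunction that is not identically zero on $X$. Let $V_+$ and $V_-$ be its sets of positive and negated variables. Its value at $u$ is
$$\sum_{I\subseteq[k],\ |I|=|V_+|}\ \prod_{l\in I}\mathbf 1[A_u(l)\in V_+]\prod_{l\notin I}\mathbf 1[A_u(l)\notin V_+\cup V_-].$$
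Writing each indicator as $(1+x^l_{A_u(l)})/2$ shows that each summand is an average of vectors $\chi_A(x)$. So $S$ is an $\epsilon$-approximation whenever the circuit of Theorem 4.1 accepts
$$\lambda=\mathbf 1_S/|S|-\mathbf 1/M\quad\text{with}\quad U=2^{-k}\epsilon.$$
Our construction guesses such a set $S$ of size at most $2r$, together with its certificate. It remains to show that one exists.

Use a constructor with $m=n^{1+\delta/2}$ and $\beta=2^{-k}\epsilon/11$. Choose a constant $L_0\ge4$ with $2\tau(L_0)\le\beta$. For every $J\subseteq[M]$, uniform signs $b_J$ on $J$ satisfy
$$\mathbb E\|b_J\|_A\le2\beta|J|+L_0m.$$
This follows from Theorem 4.1 when $|J|\ge L_0m$, and from $\|\cdot\|_A\le\|\cdot\|_1$ otherwise.

Put each point in $S$ independently with probability $r/M$. By the standard symmetrization inequality,
$$\mathbb E\Big\|\mathbf 1_S-\frac rM\mathbf 1\Big\|_A\le2\,\mathbb E\|b_S\|_A\le4\beta r+2L_0m\le5\beta r.$$
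By the inequalities of Markov and Chebyshev, some $S$ makes this seminorm at most $10\beta r$ and also has $\big||S|-r\big|\le\beta r$. For this $S$,
$$\|\lambda\|_A\le\Big\|\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_S}{r}\Big\|_1+10\beta\le11\beta=U.\qquad\square$$

We can now prove the main theorem.

*Proof of Theorem 1.2.* We may assume $C>1$. Statement (a) implies $\mathsf H(C+1)$, by Proposition 2.3(1) with $\epsilon=2^{-k-1}\beta$. Statement (c) implies $\mathsf H(C)$: guess a vector $b$ accepted by the $(\beta/2)$-refuter, and output it.

Next, $\mathsf H(c)$ for any one $c$ implies $\mathsf H(1+\delta)$ for every $\delta>0$. Take the uniform ladder with $\Delta=\lfloor n^\delta\rfloor$ and $t=\lceil c/\delta\rceil$. Then $W_t\ge n^c$, while $K=k^t$ and $\rho=\beta^K$ are constants. So $\mathsf H(c)$ supplies the hypothesis of Theorem 3.1, which gives a polynomial-size $(k,n,\Delta n,\beta)$-constructor.

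Corollaries 4.5 and 4.3 now show that each of (a) and (c) implies both (b) and (d). Finally, (b) implies (a), and (d) implies (c). □

## 5 Hardness of Constructing $\epsilon$-Approximations

We now prove the results of Section 1.2. For halfspaces, Proposition 2.3 loses a factor $2K$ in place of $2^K$. This lets us use much taller trees.

*Proof of Theorem 1.3.* Let the algorithm output sets of size at most $(d/\epsilon)^C$. Conjunctions are halfspaces, so statement (a) of Theorem 1.2 holds. Its proof gives $\mathsf H(1+\delta/2)$, and item 1 follows from Corollary 4.3.

For the other items, take a uniform ladder and put $K=3^t$ and $\epsilon=1/(8K)$. Suppose that
$$\Delta^tn\ge2(8K^2n)^C.\tag{3}$$
Then the algorithm halves $X_H$ for every $(K,n,\Delta^tn)$-hypergraph $H$ with distinct edges. Proposition 2.3(2) gives a $(K,n,\Delta^tn,1/2)$-constructor. Since $(1-\frac1{2K})^K\ge\frac12$, Theorem 3.1 gives a
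$$\big(3,\ n,\ \Delta n,\ 1-\tfrac1{2K}\big)\text{-constructor of size }\mathsf{poly}(n,K,\Delta^t).\tag{4}$$

For item 2, let $R=4K$ and $\Delta=R^2$, so that $\Delta^t=16^t9^{t^2}$. Take $t=\lceil c\sqrt{\log n}\rceil$ for a large enough constant $c$. Then (3) holds and $\Delta^t=n^{O(1)}$. Corollary 4.4 applied to (4) gives a polynomial-size refuter with
$$1024R^2n=n\cdot2^{O(\sqrt{\log n})}$$
clauses.

For item 3, let $K=3^t$ be the largest power of $3$ not exceeding $n^\gamma/8$. Let $\Delta=3^a$, where $a=\lceil3C/\gamma\rceil$. Then $\Delta^t=K^a$ is polynomial in $n$ and is $\Omega(n^{3C})$. The right side of (3) is at most $2n^{2C}$, so (3) holds.

Apply Theorem 4.1 to (4) with $M=1024\Delta n=O_\gamma(n)$. It gives
$$\mathbb E\|b\|_A\le M-\frac M{4K}\le(1-2n^{-\gamma})M.$$
Hence $\|b\|_A\le(1-n^{-\gamma})M$, except with probability $\exp(-Mn^{-2\gamma}/2)=o(1)$. □

*Proof of Theorem 1.4.* Assume $\delta\le1$. Let $R=\lceil n^{\delta/3}\rceil$, and take the uniform ladder with $\Delta=R^2$ and $t=\lceil2C/\delta\rceil$. Then $W_t\ge n^{C+1}$. Fix an odd $q>12/\delta$, so that $R^{q/2}>2^q\Delta n$ for large $n$. The arity $K=(3q)^t$ is a constant.

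Under either assumption, we construct a vector avoiding $F=F_{q,3,t}$ on any $(K,n,W_t)$-hypergraph $H$.

Under assumption 1, compute a $2^{-K-1}$-net of $X_H$. Its size is $O((Kn)^C)\le W_t/2$, so Proposition 2.3(3) applies.

Under assumption 2, view the first $(Kn)^C$ edges as the variable tuples of a $K$-CNF on $Kn$ variables. Guess literal signs and a witness accepted by the refuter. Clause $u$ forbids one pattern $s_u$. Output $y_u=-F(s_u)$ on these edges and $1$ on the others. Every assignment falsifies some clause $u$, and there $F$ takes the value $-y_u$. So $y$ avoids $F$.

Theorem 3.2 now gives a $(3,n,R^2n,1-2/R)$-constructor. Corollary 4.4 gives a refuter with $1024R^2n\le n^{1+\delta}$ clauses, and any further clauses can be ignored. Its size is polynomial in $n$ and in the cost of the assumed procedure in dimension $Kn=O(n)$. This also proves the last assertion of the theorem. □

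For the final result, we let the hypergraphs grow along the ladder.

*Proof of Theorem 1.5.* We may assume $\delta,\gamma\le1$. Put
$$\kappa=\min(\delta,\gamma)/8,\qquad\alpha=\log_3(1+\delta/3),\qquad c=\kappa\alpha/3,$$
and suppose that the algorithm exists for this $c$.

Let $n=2^{a_1}$ be a large power of two. Define
$$r_i=\lfloor\delta a_i/4\rfloor,\qquad a_{i+1}=a_i+2r_i,\qquad n_i=2^{a_i},\qquad R_i=2^{r_i}.$$
We use the ladder with $D_i=1$ and $m_i=R_i^2n_i=n_{i+1}$. Its height $t$ is the largest integer with $K=3^t\le n^\kappa$. Put $N=W_t$ and $d=Kn\le n^2$.

Since $(1+\delta/3)a_i\le a_{i+1}\le(1+\delta/2)a_i$, we have
$$d^c\le K^\alpha\le\log_2N\le n^\kappa\log_2n.$$
The algorithm therefore halves $X_H$, with error $1/d$, for every $(K,n,N)$-hypergraph $H$ with distinct edges. As $2K/d<1/2$, Proposition 2.3(2) gives a $(K,n,N,1/2)$-constructor of size $\mathsf{poly}(N)$.

Let $\beta=1-2/R_1$. Since $R_1\ge4K$, we have $\beta^K\ge1/2$. Theorem 3.1 gives a $(3,n_i,R_i^2n_i,\beta)$-constructor of size $\mathsf{poly}(N)$ for some $i$. Also $\beta\le1-2/R_i$.

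Corollary 4.4 now gives a refuter for semirandom 3-SAT on $n_i$ variables with $1024R_i^2n_i\le n_i^{1+\delta}$ clauses. Its size is
$$\mathsf{poly}(N)=2^{O(n^\kappa\log n)}<2^{n_i^\gamma}.$$
Since $n_i\ge n$ can be arbitrarily large, this contradicts the hypothesis. □

## A Partial Functions

*Proof of Lemma 4.2.* We follow [AHHM21]. For $\mathcal G\subseteq\mathcal H$, let $\operatorname{sh}(\mathcal G)$ be the number of sets that $\mathcal G$ shatters. The empty set counts exactly when $\mathcal G$ is nonempty. By assumption, $\operatorname{sh}(\mathcal H)\le(eL)^m$.

Write $\mathcal G_{j,\sigma}=\{h\in\mathcal G:h_j=\sigma\}$. A set shattered by $\mathcal G_{j,+1}$ or $\mathcal G_{j,-1}$ omits $j$ and is shattered by $\mathcal G$. If both shatter it, then $\mathcal G$ also shatters its union with $\{j\}$. Hence
$$\operatorname{sh}(\mathcal G)\ge\operatorname{sh}(\mathcal G_{j,+1})+\operatorname{sh}(\mathcal G_{j,-1}).$$

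We extend each $h\in\mathcal H$ to a vector $\bar h\in\{\pm1\}^J$. Start with $\mathcal G=\mathcal H$ and scan $J$ in order. At coordinate $j$, predict the sign $\sigma$ that maximizes $\operatorname{sh}(\mathcal G_{j,\sigma})$, breaking ties towards $+1$. If $h_j=-\sigma$, record a mistake, set $\bar h_j=-\sigma$, and replace $\mathcal G$ by $\mathcal G_{j,-\sigma}$. Otherwise set $\bar h_j=\sigma$ and keep $\mathcal G$.

The family $\mathcal G$ always contains $h$, and each mistake at least halves $\operatorname{sh}(\mathcal G)$. So there are at most $u=m\log_2(eL)\le|J|$ mistakes. Their positions determine $\bar h$. The number of different extensions is therefore at most
$$(e|J|/u)^u\le(eL)^u.$$

For any $T$ vectors in $\{\pm1\}^J$, the expected maximum inner product with $b$ is at most $\sqrt{2|J|\ln T}$. Each $\bar h$ agrees with $b$ wherever $h$ does. The expected maximum number of agreements is thus at most
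$$\frac{|J|}2+\frac12\sqrt{2|J|\,u\ln(eL)}\le\Big(\frac12+\tau(L)\Big)|J|.\qquad\square$$
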